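# Optimal misclustering rates for dependent community Hawkes process models of temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent community Hawkes (DCH) models describe timestamped interactions among nodes that form communities, and they let an event on one node pair trigger events on others. Zhao, Soliman, Xu and Paul (2025) bounded the misclustering rate of spectral clustering in these models by the reciprocal of a signal-to-noise ratio, up to logarithms. Their failure probability depends on the number of nodes in an unspecified way. We prove that the error of the same algorithm is exponentially small in the signal-to-noise ratio. The bound is explicit in all model quantities, and its exponent is optimal up to an absolute constant. For symmetric DCH models we determine the minimax exponent, including its constant, and the sharp threshold for exact recovery. A polynomial-time algorithm that uses only event counts attains both, although the lower bound allows the use of every timestamp.

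## 1. Introduction

Records of emails, phone calls and international disputes consist of events with a sender, a receiver and a time. The nodes in such data often form communities, and one event often provokes others. Several models capture both features by combining a stochastic block model (SBM) with Hawkes processes. They include BHM (Junuthula et al., 2019), CHIP (Arastuie et al., 2020) and MULCH (Soliman et al., 2022). Zhao et al. (2025) unified these models, and their own self and reciprocal excitation (SR) model, as the DCH class.

Their main theorem concerns spectral clustering of the matrix of event counts. In the notation of Sections 2 and 3, it bounds the fraction $r$ of misclustered nodes by

$$r\lesssim(2+\varepsilon)^2\,\frac{Kn_{\max}\,\mu_{\max}(1+\gamma_{\max})^3}{T\lambda_K^2\,(1-\sigma^*)^6}\,\log n\,\log T \tag{1}$$

with probability at least $1-e^{-\log n\log T}-\kappa(n)T^{-1/6}$. To our knowledge this is still the best guarantee for the class.

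The function $\kappa(n)$ comes from a Gaussian approximation in dimension $n^2$ and is not specified. Thus (1) gives no guarantee for a large network observed for a moderate time. It also decays only polynomially, whereas SBMs with independent edges admit exponentially small errors.

### 1.1 Our Contributions

*First, we replace (1) by an exponential bound for the same algorithm and the same models.* Under an explicit signal condition, Theorem 4 gives

$$\mathbb Er\le 2\exp\Big(-c_0\frac{T\lambda_K^2}{n_{\max}\,\mu_{\max}\,\varrho^3}\Big)+2e^{-t},\qquad \varrho\le\frac{1+\gamma_{\max}}{(1-\sigma^*)^2}.$$

Here $t$ is a free parameter that enters the signal condition. The theorem applies even when each node has only of order $\log n$ events. Theorem 5 supplies an explicit leading constant.

*Second, we find the exact minimax exponent for symmetric DCH models.* It is

$$J=\frac{2nT}{K}\min_{x>0}\{I_1(x)+I_2(x)\},\qquad I_k(x)=x\log\frac{x}{\mu_k+\gamma_kx}-x+\mu_k+\gamma_kx, \tag{2}$$

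where $(\mu_1,\gamma_1)$ and $(\mu_2,\gamma_2)$ are the baseline and total excitation within and between communities. No estimator improves on this exponent (Theorem 8). Spectral clustering attains it when its signal exceeds $\log n$ by a diverging factor (Corollary 6). A refinement procedure attains it whenever $J\to\infty$ (Theorem 7). The upper bounds have an additive term smaller than any power of $1/n$, so the threshold for exact recovery is $J=\log n$.

The main tool is a comparison theorem. The centered count matrix of every DCH model is dominated, in convex order, by a matrix of independent gamma variables.

### 1.2 Background Literature and Related Work

**Stochastic Block Model:** With independent edges, spectral clustering has polynomial error bounds (Lei and Rinaldo, 2015) and exponential ones (Abbe et al., 2020; Zhang, 2023). Minimax exponents are due to Zhang and Zhou (2016) and Gao et al. (2017). Xu et al. (2020) and Avrachenkov et al. (2020) extended them to weighted and temporal interactions that are independent across pairs. We borrow from this literature the reduction of a lower bound to testing one label. We also use the Neumann expansion of eigenvectors (Eldridge et al., 2018), semidefinite initialization (Guédon and Vershynin, 2016), and the contraction analysis of label updates (Lu and Zhou, 2016).

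**Hawkes Process:** We rely on the cluster representation of Hawkes and Oakes (1974). Hansen et al. (2015) and Leblanc (2025) bound exponential moments of multitype clusters, and Proposition 1 is a variant of such bounds. The function $I_k$ is the large deviation rate of a univariate Hawkes count (Bordenave and Torrisi, 2007). Comparing Lévy processes through their generators is an established method (Bergenthum and Rüschendorf, 2007).

**Related Work:** Entrywise eigenvector bounds are known under some forms of dependence (Lei, 2019; Martin et al., 2026). The closest argument to ours is that of Gaudio and Joshi (2023), who leave out all hyperedges containing a node. We leave out Hawkes clusters, which have unbounded size and may be spread over node pairs in an arbitrary pattern.

## 2. Dependent Community Hawkes (DCH) Models

There are $n>K$ nodes with labels $z_i\in\{1,\dots,K\}$ and membership matrix $Z$. Community $\mathcal C_a$ has $n_a\ge1$ nodes, and $\chi=n_{\max}/n_{\min}$. The letters $f,g$ denote ordered node pairs, loops included. If $T_g$ is the set of event times on $g$, events on $f$ have conditional intensity

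$$\mu_f+\sum_g\Gamma_{fg}\sum_{s\in T_g,\ s<t}\beta_{fg}e^{-\beta_{fg}(t-s)}.$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The positive constants $C,c_0$ may change between occurrences. They are absolute in non-asymptotic statements. In asymptotic statements they may depend on quantities assumed fixed or bounded.

### 2.1 The Excitation Matrix

We make the assumptions of Zhao et al. (2025).

- The baseline $\mu_{(i,j)}$ depends only on $(z_i,z_j)$.
- A pair in block pair $(a,b)$ is excited only by pairs in $(a,b)$ and $(b,a)$.
- Each submatrix of $\Gamma\ge0$ linking two block pairs has constant row sums and constant column sums, all at most $\gamma_{\max}$.
- The spectral radius of $\Gamma$ is $\sigma^*<1$.

Let $R=(I-\Gamma)^{-1}$, and let $\varrho\ge1$ be the largest row or column sum of $R$. Appendix A.1 of Zhao et al. (2025) shows that $\varrho\le(1+\gamma_{\max})(1-\sigma^*)^{-2}$. Put

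$$\alpha=2T\mu_{\max}\varrho,\qquad h=8\varrho^2,\qquad v=\alpha h=16T\mu_{\max}\varrho^3 .$$

We observe the stationary process on $[0,T]$. Its count matrix $N$ has mean $P$, where $\operatorname{vec}P=TR\operatorname{vec}\mu$. Since $\Gamma$ preserves block-constant vectors, $P=ZBZ^\top$ for some $B$. Let $E=N-P$. The $K$th singular value of $P$ is $\lambda=T\lambda_K$, and we assume $\lambda>0$.

### 2.2 The Cluster Representation

Immigrant events arrive on each pair $g$ at rate $\mu_g$. Every event on $g$ has a Poisson$(\Gamma_{fg})$ number of children on $f$. Record the events of one family that fall in $[0,T]$ as an $n\times n$ count matrix $c$, and write $|c|=\sum_fc_f$. We call the nonzero matrices *clusters*. They form a Poisson process with a finite intensity measure $\nu$, and $N$ is their sum.

A cluster *touches* node $i$, written $c\ni i$, if its $i$th row or column is nonzero. For a measure $\nu'\le\nu$, we write $E'$ for the centered sum of a Poisson process with intensity $\nu'$.

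## 3. Spectral Clustering in the DCH Models

We analyze the algorithm of Zhao et al. (2025). As usual, $k$-means assigns each point to a nearest center.

> **Algorithm 1: Spectral clustering.**
> 1. Concatenate the top $K$ left and right singular vectors of $N$ into $(X_L\,|\,X_R)$.
> 2. Scale the nonzero rows to unit length.
> 3. Cluster these rows using $K$ centers whose sum-of-squares cost is within a factor $1+\varepsilon$ of the minimum. Put the zero rows in the first cluster.

The misclustering rate $r$ is the fraction of wrong labels, minimized over permutations of the labels.

### 3.1 Results for General DCH Models

We begin with a dimension-free estimate of cluster sizes.

**Proposition 1.** *For every pair $f$, $\int c_f\,e^{|c|/h}\,d\nu(c)\le\alpha$.*

This estimate is enough to remove the dependence between entries. Define

$$\Xi_t=\sqrt{(n+t)v}+h(t+\log n).$$

**Theorem 2.** *Let $\nu'\le\nu$. Let $G$ be an $n\times n$ matrix of independent centered gamma variables with scale $h$ and variance $v$.*

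*(a) For every convex $F:\mathbb R^{n\times n}\to[0,\infty)$, $\mathbb EF(E')\le\mathbb EF(G)$.*

*(b) For $t\ge1$, $\|E'\|_{L^t}\le C\Xi_t$. In particular, $\|E'\|\le eC\Xi_t$ with probability at least $1-e^{-t}$.*

The proof is in Appendix A.1. The next lemma is deterministic and follows the argument of Lei and Rinaldo (2015).

Let $P=\tilde X_L\tilde\Sigma\tilde X_R^\top$ be the reduced singular value decomposition, and let $\bar z_a=n_a^{-1/2}\mathbf 1_{\mathcal C_a}$. The row vectors $y_a=2^{-1/2}\bar z_a^\top(\tilde X_L|\tilde X_R)$ are orthonormal. Row $i$ of $(\tilde X_L|\tilde X_R)$ is $\tilde x_i=\sqrt{2/n_{z_i}}\,y_{z_i}$. Set

$$U=2^{-1/2}\begin{pmatrix}X_L\\X_R\end{pmatrix},\qquad \tilde U=2^{-1/2}\begin{pmatrix}\tilde X_L\\\tilde X_R\end{pmatrix}.$$

**Lemma 3.** *Let $N$ be any matrix, and let $P=ZBZ^\top$ have $K$th singular value $\lambda>0$. Put $\eta=\|N-P\|/\lambda$ and $\zeta=300(2+\varepsilon)Kn_{\max}\eta^2$, and suppose $\zeta<n_{\min}$. Then $r\le\zeta/n$, and $\|U-\tilde UO\|\le3\eta$ for an orthogonal matrix $O$.*

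*Let $x_i$ be row $i$ of $(X_LO^\top|X_RO^\top)$. In these coordinates, the $k$-means centers can be numbered so that $\|\hat y_a-y_a\|\le\sqrt{\zeta/n_{\min}}$ for every $a$.*

We can now state the main result.

**Theorem 4.** *Apply Algorithm 1 to a DCH model. For all $n>K$, $T>0$ and $t\ge1$, the following hold.*

*(a) With probability at least $1-e^{-t}$,*
$$r\le C(2+\varepsilon)\frac{Kn_{\max}\,\Xi_t^2}{n\lambda^2},$$
*provided the right side is less than $n_{\min}/n$.*

*(b) If $\lambda\ge C\chi\varrho\sqrt{(2+\varepsilon)K}\;\Xi_t$, then*
$$\mathbb Er\le2\exp\Big(-c_0\frac{\lambda^2}{n_{\max}v}\Big)+2e^{-t}.$$

The proof is in Appendix A.2. To compare with (1), fix the model and let $T\to\infty$. With $t=\log n\log T$, the proviso in (a) eventually holds. Part (a) then removes $\kappa(n)$ and replaces the factor $\log n\log T$ by $1+t/n$. In (b) we may take $t$ proportional to $T$. Since $\mathbb P(r>0)\le n\mathbb Er$, the probability of any error decays exponentially in $T$, where (1) gives $T^{-1/6}$.

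For growing $n$ and bounded $K,\chi,\varrho,\varepsilon$, take $t=2\log n$. Part (b) then gives exact recovery once $\lambda\ge C(\sqrt{nv\log n}+\log n)$.

If the process starts empty, its cluster intensity is smaller than $\nu$, so Theorem 2 still applies. Theorem 4 then holds with $P=\mathbb EN$ whenever this mean is block constant. In general, part (a) holds with $\Xi_t+\|\mathbb EN-P\|$ in place of $\Xi_t$.

The leading constant in the exponent is governed by a linear statistic. Let $P^+$ be the pseudoinverse of $P$. For $a=z_i$ and $b\ne a$, define

$$\xi_{ib}=\frac{\sqrt{n_a}}2\Big[\big(EP^++E^\top(P^+)^\top\big)(\bar z_b-\bar z_a)\Big]_i .$$

**Theorem 5.** *Let $n\to\infty$ with $K,\chi,\varrho,\varepsilon$ bounded and $\lambda/(\sqrt{nv}+\log n)\to\infty$. Suppose $J'\to\infty$, $J'=O(\lambda^2/(nv))$, and $\operatorname{Var}\xi_{ib}\le1/(2J')$ for all $i$ and $b\ne z_i$. Then, for every fixed $D$, Algorithm 1 satisfies*
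$$\mathbb Er\le e^{-(1-o(1))J'}+O(n^{-D}).$$

### 3.2 Results for Symmetric DCH Models: MULCH, SR, and CHIP

Let $m=n/K$. Put $k(f)=1$ if $f$ lies within a community, and $k(f)=2$ otherwise. The *symmetric class* $\mathcal M$ consists of all DCH models in which

- $|n_a-m|\le\delta m$ for every $a$;
- $\mu_f=\mu_{k(f)}$;
- row $f$ and column $f$ of $\Gamma$ both sum to $\gamma_{k(f)}$.

The excitation pattern and decay rates are otherwise arbitrary. The class contains the simplified symmetric MULCH model of Zhao et al. (2025), including its SR and CHIP cases.

The stationary event rates are $\Lambda_k=\mu_k/(1-\gamma_k)$. Put $\Delta=\Lambda_1-\Lambda_2$. In all results about $\mathcal M$, we let $n\to\infty$ with $K\ge2$ and $\varepsilon$ fixed. The other parameters may vary with $n$, subject to

$$\gamma_1,\gamma_2\le\gamma_0<1,\qquad \Lambda_2<\Lambda_1\le C_0\Lambda_2,\qquad\delta\to0,\qquad J\to\infty, \tag{3}$$

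where $\gamma_0$ and $C_0$ are fixed. Since $P=T(\Delta ZZ^\top+\Lambda_2\mathbf{11}^\top)$, interlacing gives $\lambda\sim mT\Delta$.

**Corollary 6.** *Assume (3) and $mT\Delta/\log n\to\infty$. For every fixed $D$, Algorithm 1 satisfies*
$$\sup_{\mathcal M}\mathbb Er\le e^{-(1-o(1))J}+O(n^{-D}). \tag{4}$$

Without excitation, $J=2mT(\sqrt{\mu_1}-\sqrt{\mu_2})^2$, the familiar Hellinger exponent. If $\gamma_1=\gamma_2=\gamma$ and $\mu_2/\mu_1\to1$, then

$$J\sim(1-\gamma)\frac{nT(\mu_1-\mu_2)^2}{2K\mu_1}\sim\frac{8\lambda^2}{n_{\max}v}. \tag{5}$$

## 4. Local Refinement and Minimax Optimality

When $\lambda=O(\log n)$, a single cluster can place a count comparable to $\lambda$ on one pair. Two wrongly labeled nodes joined by such a pair could keep each other wrong under majority voting. We therefore cap the counts before refining the labels.

> **Algorithm 2: Capped refinement.**
> 1. Let $A=N+N^\top$, and let $\bar A$ be its average entry. Maximize $\langle A-\bar A\mathbf{11}^\top,Y\rangle$, up to additive error 1, over positive semidefinite $Y$ with nonnegative entries and unit diagonal. Apply Algorithm 1 to the solution $\hat Y$ to obtain $\hat z$.
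> 2. Set $\check A_{ij}=\min(A_{ij},\tau)$, where $\tau=3K\bar A+(n\bar A)^{1/5}$.
> 3. Repeat $\lceil\log_2n\rceil+1$ times, simultaneously for all $i$:
> $$\hat z_i\leftarrow\arg\max_a\sum_{j\ne i:\ \hat z_j=a}(\check A_{ij}-\bar A).$$

The algorithm runs in polynomial time and needs only $N$ and $K$.

**Theorem 7.** *Under (3) alone, Algorithm 2 satisfies (4). If $J\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$, then $\inf_{\mathcal M}\mathbb P(r=0)\to1$.*

**Theorem 8.** *Assume (3) and $\log(1/\delta)=o(\min\{J,\log n\})$. Every estimator, even one that observes all timestamps and knows $\mu_1,\mu_2,\gamma_1,\gamma_2$, satisfies*
$$\sup_{\mathcal M}\mathbb Er\ge e^{-(1+o(1))J}.$$
*If $J\le(1-\epsilon)\log n$ for a fixed $\epsilon>0$, then $\inf_{\mathcal M}\mathbb P(r=0)\to0$.*

By (5) and Theorem 8, the constant $c_0$ in Theorem 4(b) cannot exceed 8, whatever the values of $K\ge2$ and $\varrho$. The exponent in that theorem is therefore optimal up to an absolute constant.

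## 5. Conclusion

Spectral clustering has exponentially small error throughout the DCH class, under an explicit signal condition. In symmetric models, the worst-case effect of mutual excitation is exactly described by (2), and event counts suffice to attain it. This optimality is minimax over excitation patterns and decay rates. In a particular submodel, timestamps may still improve the exponent. We have not determined the exact minimax constant for asymmetric parameters or growing $K$.

## Appendix A. Proof of Main Results

The auxiliary results numbered 9 to 13 are stated and proved in Appendix B.

### A.1 Proof of Theorem 2

(a) It suffices to treat smooth convex $F$ with bounded derivatives of orders one to three. Indeed, a nonnegative convex function is an increasing limit of nonnegative maxima of finitely many affine functions. Each such maximum is a uniform limit of log-sum-exp functions.

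Let $E'(s)$ be the compensated compound Poisson process with Lévy measure $\nu'$. Independently, let $G(s)$ be a matrix of independent compensated gamma processes with Lévy density $(\alpha/h)x^{-1}e^{-x/h}$. At time 1 these have the laws of $E'$ and $G$. Put $W_s=E'(1-s)+G(s)$, and define

$$\Psi(c)=F(W_s+c)-F(W_s)-\langle\nabla F(W_s),c\rangle,\qquad\psi_f(x)=\Psi(x\mathbf e_f)/x,$$

where $\mathbf e_f$ is the matrix unit at $f$. The generators of the two processes give

$$\frac d{ds}\mathbb EF(W_s)=\mathbb E\Big[\sum_f\int_0^\infty\psi_f(x)\frac\alpha he^{-x/h}dx-\int\Psi\,d\nu'\Big].$$

The function $\Psi$ is nonnegative and convex, and it vanishes at zero together with its gradient. Hence $\psi_f$ is nondecreasing and $\psi_f(0+)=0$.

A cluster $c$ is the convex combination of the matrices $|c|\mathbf e_f$ with weights $c_f/|c|$. Therefore $\Psi(c)\le\sum_fc_f\psi_f(|c|)$. Proposition 1 gives $\int c_f\mathbf 1_{|c|>x}\,d\nu'\le\alpha e^{-x/h}$, so

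$$\int c_f\psi_f(|c|)\,d\nu'\le\alpha\int_0^\infty e^{-x/h}d\psi_f(x)=\int_0^\infty\psi_f(x)\frac\alpha he^{-x/h}dx.$$

The derivative is thus nonnegative, which proves (a).

(b) For a matrix with i.i.d. centered entries, Seginer (2000) proves

$$\mathbb E\|G\|\le C\big(\mathbb E\max_i\|G_{i\cdot}\|+\mathbb E\max_j\|G_{\cdot j}\|\big).$$

By Proposition 10, each row and column has $L^q$ norm at most $\sqrt{nv}+C(\sqrt{qv}+qh)$. Taking $q=1+\log n$ gives $\mathbb E\|G\|\le C(\sqrt{nv}+h\log n)$. Proposition 10 applied to the spectral norm now gives $\|G\|_{L^t}\le C\Xi_t$. Apply (a) with $F=\|\cdot\|^t$, and then Markov's inequality. ∎

### A.2 Proof of Theorem 4

Part (a) follows from Theorem 2 and Lemma 3.

For (b), let $\mathcal E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}$ be the dilation of $E$, and let $\mathcal P$ be that of $P$. Put $\bar Z=(\bar z_1,\dots,\bar z_K)$ and $\mathcal Z=\operatorname{diag}(\bar Z,\bar Z)$. A single subscript on a matrix denotes a row.

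Let $\Sigma$ hold the top $K$ singular values of $N$. If $\eta<1/2$, then $\|\Sigma^{-1}\|\le2/\lambda$. Put $V=\mathcal PU\Sigma^{-1}$. The eigenvalue equation reads $U=V+\mathcal EU\Sigma^{-1}$. It gives $\|V-U\|\le2\eta$ and

$$U=V+\sum_{k\ge1}\mathcal E^kV\Sigma^{-k}. \tag{6}$$

The columns of $V$ and $\tilde U$ lie in the range of $\mathcal Z$. When Lemma 3 applies, $\|V\|\le2$ and $\|V-\tilde UO\|\le5\eta$. For $u\in\{i,n+i\}$ it follows that

$$\|(U-\tilde UO)_u\|\le\frac{5\eta}{\sqrt{n_{z_i}}}+2\sum_{k\ge1}(2/\lambda)^k\|(\mathcal E^k\mathcal Z)_u\|. \tag{7}$$

Choose a small $c_0\le1$. Then choose the constant in the hypothesis, say $C_1$, large. Let $s=\min\{t,\ c_0\lambda^2/(n_{\max}v)\}$, which is at least 1.

Fix a node $i$ and work on the event of Lemma 12 at level $s$. With $\theta_s$ as defined there, the inequality $n\le Kn_{\max}$ gives

$$\theta_s^2\le2K\Xi_t^2+2\Xi_t\lambda\sqrt{Kh}.$$

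Since $h=8\varrho^2$, the hypothesis yields $\chi\theta_s^2/\lambda^2\le C/C_1$ and $\zeta\le n_{\min}/25$. In particular, Lemma 3 applies and every center is within $1/5$ of its $y_a$. Lemma 12 bounds the series in (7) by a geometric one, so

$$\|x_i-\tilde x_i\|\le C\Big(\frac\eta{\sqrt{n_{z_i}}}+\frac{\sqrt{sv}}\lambda+\frac{\theta_s}{\lambda\sqrt{n_{\min}}}\Big)\le\frac15\|\tilde x_i\|.$$

The normalized row is then within $2/5$ of $y_{z_i}$. Its distance to $\hat y_{z_i}$ is at most $3/5$, and its distance to any other center is at least $\sqrt2-3/5$. Thus node $i$ is labeled correctly.

The numbering in Lemma 3 does not depend on $i$. Averaging over nodes gives $\mathbb Er\le2e^{-s}$. ∎

### A.3 Proof of Theorem 5 and Corollary 6

**Theorem 5.** Take $t=\min\{J',(D+1)\log n\}$. Then $\Xi_t=o(\lambda)$ and $\sqrt{tnv}=O(\lambda)$, so $\theta_t=o(\lambda)$.

Work on the event of Lemma 12 for node $i$. There $\eta=o(1)$ and $\|(\mathcal E\mathcal Z)_u\|=O(\lambda/\sqrt n)$ for $u\in\{i,n+i\}$. The terms with $k\ge2$ in (6) contribute $o(n^{-1/2})$ to these rows.

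For the term $k=1$, put $H=\tilde U^\top U$. We have $\|H-O\|\le3\eta$ and

$$\tilde\Sigma^{-1}H-H\Sigma^{-1}=\tilde\Sigma^{-1}\tilde U^\top\mathcal EU\Sigma^{-1}.$$

Thus $V\Sigma^{-1}-\tilde U\tilde\Sigma^{-1}O$ has norm $O(\eta/\lambda)$, and its columns lie in the range of $\mathcal Z$. Consequently

$$x_i=\tilde x_i+\big((E\tilde X_R\tilde\Sigma^{-1})_i\,\big|\,(E^\top\tilde X_L\tilde\Sigma^{-1})_i\big)+o(n^{-1/2}),\qquad\|x_i\|=O(n^{-1/2}).$$

With $a=z_i$, this gives $\langle x_i,y_a-y_b\rangle=\sqrt{2/n_a}\,(1-\xi_{ib}+o(1))$. The centers are within $o(1)$ of the unit vectors $y_1,\dots,y_K$. So assigning $i$ to $b\ne a$ forces $\langle x_i,y_a-y_b\rangle\le o(n^{-1/2})$, and hence $\xi_{ib}\ge1-o(1)$. The same conclusion holds if $x_i=0$.

The vectors $P^+(\bar z_b-\bar z_a)$ and $(P^+)^\top(\bar z_b-\bar z_a)$ are block constant and have norm at most $\sqrt2/\lambda$. Hence $\xi_{ib}=\langle w,E\rangle$ with $\max|w_f|=O(1/\lambda)$ and $\|w\|_F^2=O(n/\lambda^2)$. The cumulant bounds in Proposition 9 give

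$$\log\mathbb Ee^{2t\xi_{ib}}\le2t^2\operatorname{Var}\xi_{ib}+O(t^3nv/\lambda^3)\le t+o(t).$$

Chernoff's bound yields $\mathbb Er\le2e^{-t}+Ke^{-(1-o(1))t}$, as required. ∎

**Corollary 6.** Consider any sequence of models in $\mathcal M$. Here $\varrho\le(1-\gamma_0)^{-1}$, and $\lambda^2/(nv)\asymp J$ by Lemma 13. The matrix $P$ is symmetric, and

$$P^+(\mathbf 1_{\mathcal C_b}-\mathbf 1_{\mathcal C_a})=\frac{\mathbf 1_{\mathcal C_b}/n_b-\mathbf 1_{\mathcal C_a}/n_a}{T\Delta}.$$

Up to an error of Frobenius norm $o(\sqrt n/\lambda)$, the weights of $\xi_{ib}$ therefore have magnitude $1/(2\lambda)$ on $(2+o(1))m$ pairs of each kind and vanish elsewhere. By Lemma 13(a), Theorem 5 applies with

$$J'=(1-o(1))\frac{mT\Delta^2}{\sigma_1^2+\sigma_2^2}\asymp J,\qquad\sigma_k^2=\frac{\mu_k}{(1-\gamma_k)^3}.$$

Passing to subsequences, there are two cases. If $J/\log n\to\infty$, the bound is $O(n^{-D})$. If $J=O(\log n)$, then $\Delta/\Lambda_1\asymp J/\lambda\to0$. Formula (15) below then gives $I_k''\sim\sigma_k^{-2}$ on $[\Lambda_2,\Lambda_1]$, so $J\sim J'$. ∎

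### A.4 Proof of Theorem 7

Put $d=nT\Lambda_1$. Then $h\asymp1$, $nv\asymp n\alpha\asymp d$ and $J\asymp\lambda^2/d$. Also $J\lesssim\lambda\lesssim d$ and $\sqrt d=o(\lambda)$.

Call an event *negligible* if its probability is $O(n^{-D})$ for every $D$. We discard finitely many such events. Fix a small $\epsilon>0$, and let $\epsilon'=\epsilon/(72K^2)$.

*Step 1: initialization.* Proposition 9 and a union bound give

$$\max_{x,y\in\{\pm1\}^n}|x^\top Ey|=O(n\sqrt d)=o(n\lambda)$$

outside a negligible event. Thus $\bar A=2T\Lambda_2+(1/K+o(1))\,2T\Delta$. The numbers $\mathbb EA_{ij}-\bar A$ are positive within communities and negative between them. Their magnitudes lie in $[c_0T\Delta,\,2T\Delta]$.

Grothendieck's inequality bounds $|\langle E,Y\rangle|$ by a constant times the displayed maximum, for every positive semidefinite $Y$ with unit diagonal. Comparing $\hat Y$ with the feasible matrix $ZZ^\top$ gives

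$$c_0T\Delta\sum_{i,j}|\hat Y-ZZ^\top|_{ij}\le o(n\lambda).$$

Both matrices have entries in $[0,1]$, so $\|\hat Y-ZZ^\top\|_F=o(n)$. By Lemma 3 with $B=I$, the initial labeling has $o(n)$ errors after a permutation, which we now fix.

*Step 2: the effect of capping.* Let $\ell=d^{1/10}$ and $L=d^{2/5}$. Let $A^\ell$ and $A^L$ be the sums of $c+c^\top$ over clusters of size at most $\ell$ and at most $L$. By Proposition 1, the row sums of $\mathbb E(A-A^\ell)$ are at most $2n\alpha e^{-\ell/h}=o(1)$. The same bound holds for $A^L$.

Outside a negligible event, the off-diagonal entries satisfy

$$A^\ell\le\check A\le A^L+\sum_{|c|>L}\min\{Cd^{1/5},\,c+c^\top\}. \tag{8}$$

To prove this, note that $\tau\ge4T\Lambda_1+c_0d^{1/5}$, and consider two cases.

If $d\le\sqrt n$, then $\tau\le Cd^{1/5}$, which gives the upper bound. The event $A^\ell_{ij}>\tau$ requires at least $c_0d^{1/10}\to\infty$ clusters on $(i,j)$ or $(j,i)$. Their number is Poisson with mean at most $2n^{-1/2}$. The union of these events is negligible.

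If $d>\sqrt n$, Proposition 9, with $t$ a small multiple of $d^{1/5}$, gives $\check A=A$. The expected number of clusters larger than $L$ is at most $n^2\alpha e^{-L/h}$, so also $A=A^L$ outside a negligible event.

*Step 3: a bound for all pairs of node sets.* Write $X(S,S')=\sum_{i\in S,\,j\in S',\,i\ne j}X_{ij}$, and let $s=\max(|S|,|S'|)$. For $X=A^\ell$ or $A^L$, the variable $(X-\mathbb EX)(S,S')$ has jumps at most $2L$ and weights with $\|w\|_F^2\le4s^2$. By Proposition 9, its magnitude exceeds $\epsilon'\lambda s$ with probability at most

$$2\exp\{-x_1s\log(1+x_2n/s)\},\qquad x_1=\frac{\epsilon'\lambda}{4L},\quad x_2=\frac{\epsilon'L\lambda}{2nv}.$$

Both $x_1$ and $x_1x_2$ tend to infinity, and $\log(1+x_2n/s)\ge\min(1,x_2)\log(1+n/s)$. There are at most $(en/s)^{2s}$ choices of the two sets. The union over all sets and sizes is therefore negligible.

A cluster with $|c|>L$ that touches $k$ nodes of $S\cup S'$ contributes, through the last term of (8), at most

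$$\min\{Cd^{1/5}k^2,\,2|c|\}\le Ck\,d^{1/10}|c|^{1/2}\le Ck\,d^{-1/10}|c|.$$

With this last constant, define

$$H_j=Cd^{-1/10}\sum_{c\ni j,\ |c|>L}|c|,\qquad\mathcal H=\sum_j(H_j-\epsilon'\lambda)_+ .$$

The large clusters contribute at most $\sum_{j\in S\cup S'}H_j$ in total. Combining these bounds with (8), we obtain for all $S,S'$

$$|(\check A-\mathbb EA)(S,S')|\le3\epsilon'\lambda(|S|+|S'|)+\mathcal H. \tag{9}$$

The Poisson exponential formula and Proposition 1 give

$$\log\mathbb Ee^{c_0d^{1/10}H_j}\le\int_{c\ni j,\ |c|>L}e^{|c|/(2h)}d\nu\le2n\alpha e^{-L/(2h)}=o(1).$$

Since $J=O(\lambda)$, it follows that $\mathbb E\mathcal H\le ne^{-2J}$ for large $n$.

*Step 4: voting with the true labels.* For $a=z_i$ and $b\ne a$, put

$$X_{ib}=\sum_{j\in\mathcal C_b}(A-\mathbb EA)_{ij}-\sum_{j\in\mathcal C_a\setminus\{i\}}(A^\ell-\mathbb EA^\ell)_{ij}.$$

Let $\mathcal B$ be the set of nodes with $X_{ib}\ge2(1-\epsilon)mT\Delta$ for some $b$. No cluster contains both within-community and between-community events. So Lemma 13(b) applies, with $\nu'$ obtained by deleting the within-community clusters larger than $\ell$. It gives

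$$\mathbb E|\mathcal B|\le nKe^{-(1-C\epsilon-o(1))J}.$$

Suppose $i\notin\mathcal B$ and the vote uses the true labels. Since $A^\ell\le\check A\le A$, the score of $a$ exceeds that of $b$ by at least $(2+o(1))mT\Delta-X_{ib}\ge\epsilon\lambda$.

*Step 5: contraction.* Let $S$ be the current error set, and suppose $|S|\le\epsilon m/9$. Let $S^+$ be the set of errors outside $\mathcal B$ after one update. If $i\in S^+$ has true label $a$ and new label $b$, Step 4 implies

$$\sum_{j\ne i}(\check A_{ij}-\bar A)w_j\ge\epsilon\lambda,\qquad w=(\mathbf 1_{\mathcal C_a}-\mathbf 1_{\hat{\mathcal C}_a})-(\mathbf 1_{\mathcal C_b}-\mathbf 1_{\hat{\mathcal C}_b}),$$

where $\hat{\mathcal C}_a$ and $\hat{\mathcal C}_b$ are the current estimated communities. The vector $w$ is a signed sum of four indicators of subsets of $S$, and $\sum_j|w_j|\le2|S|$. Replacing $\bar A$ by $\mathbb EA_{ij}$ changes the sum by at most $4T\Delta|S|\le\epsilon\lambda/2$.

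Sum over $i\in S^+$, and apply (9) separately for each $(a,b)$. This gives

$$\tfrac12\epsilon\lambda|S^+|\le4K^2\{3\epsilon'\lambda(|S|+|S^+|)+\mathcal H\}.$$

For large $n$, therefore, $|S^+|\le|S|/2+\mathcal H$. The new error count is at most $|S|/2+Q$, where $Q=|\mathcal B|+\mathcal H$.

If $Q\le\epsilon m/18$, the condition on $|S|$ persists. The final error count is then an integer at most $2Q+1/2$, and hence at most $4Q$. Otherwise it is at most $n\le18KQ/\epsilon$. In both cases $nr\le18KQ/\epsilon$.

Taking expectations and letting $\epsilon\downarrow0$ proves (4). Exact recovery follows from $\mathbb P(r>0)\le n\mathbb Er$. ∎

### A.5 Proof of Theorem 8

*Step 1: a least favorable family.* Give each community $m'=\lfloor(1-\delta/(2K))m\rfloor$ *anchor* nodes with known labels. The remaining set $\mathcal S$ has $\delta m/2+O(1)$ nodes. Give them independent uniform labels in $\{1,2\}$. For large $n$, every resulting labeling meets the size constraint.

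For $i\in\mathcal S$ and a community $b$, the $m'$ pairs from $i$ to the anchors of $b$ form a *star*. The $m'$ reverse pairs form another star. For $f,g$ in the same star, set $\Gamma_{fg}=\gamma_{k(f)}/m'$, with decay rate $\sqrt J/T$. Every other pair excites only itself, with weight $\gamma_{k(f)}$ and decay rate $\beta'$. These models belong to $\mathcal M$.

A stationary univariate Hawkes intensity with parameters $(\mu_k,\gamma_k,\beta)$ has mean $\Lambda_k$ and variance

$$\frac{\gamma_k^2\beta\Lambda_k}{2(1-\gamma_k)}. \tag{10}$$

This follows from its generator: it has drift $-\beta(y-\mu_k)$ and jumps by $\gamma_k\beta$ at rate $y$. Coupling by thinning bounds the total variation distance to a Poisson process of rate $\Lambda_k$ by $\int_0^T\mathbb E|y_t-\Lambda_k|\,dt$.

For each fixed $n$ we may thus let $\beta'\to0$. It suffices to prove the Bayes risk bounds when all pairs outside the stars carry independent Poisson processes of rate $\Lambda_{k(f)}$.

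Events in a star are allocated uniformly to its pairs, independently of their times, so only the merged process is informative. Stretch time by the factor $m'$. The merged process is then a univariate Hawkes process on $[0,T']$, where $T'=m'T$, with parameters $(\mu_k,\gamma_k,\beta)$ and $\beta T'=\sqrt J$. Denote its law by $\mathsf P_k$.

*Step 2: the likelihood of one star.* Let $x=x_*$ be the minimizer in (2), and let $\mathsf Q$ be the Poisson law of rate $x$. Adjoin the initial intensity $y_0$ to the sample space. Under $\mathsf Q$, give it its stationary $\mathsf P_k$ law, independently of the counting process $\mathsf N$. Define

$$y_t=\mu_k+(y_0-\mu_k)e^{-\beta t}+\gamma_k\beta\int_{(0,t)}e^{-\beta(t-s)}d\mathsf N_s .$$

Put $\Phi(y)=x\log(x/y)-x+y$. The point process likelihood formula gives, on the enlarged space,

$$\log\frac{d\mathsf Q}{d\mathsf P_k}=\int_0^{T'}\log\frac x{y_t}\,(d\mathsf N_t-x\,dt)+\int_0^{T'}\Phi(y_t)\,dt. \tag{11}$$

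Let $\bar y=\mu_k+\gamma_kx$, so that $\Phi(\bar y)=I_k(x)$ and $|\bar y-x|\le\Delta$. Under $\mathsf Q$, the mean of $y_t$ is $\bar y+\gamma_k(\Lambda_k-x)e^{-\beta t}$. Its variance is $O(\beta\Lambda_1)$, by (10) and the Poisson variance formula. Hence

$$\frac1{\Lambda_1}\mathbb E_{\mathsf Q}\int_0^{T'}(y_t-\bar y)^2dt\le C\Big(\frac{\Delta^2}{\beta\Lambda_1}+\beta T'\Big)=O(\sqrt J),\qquad\frac{T'(\bar y-x)^2}{\Lambda_1}=O(J).$$

We have $x\asymp\Lambda_1$ and $y_t,\bar y\ge\mu_k\ge c_0\Lambda_1$. On this range, both $|\log(x/y)|$ and $|\Phi'(y)|$ are at most $C|y-x|/\Lambda_1$. The martingale in (11) therefore has variance $O(J)$. By Cauchy–Schwarz,

$$\mathbb E_{\mathsf Q}\int_0^{T'}|\Phi(y_t)-\Phi(\bar y)|\,dt=O(J^{3/4}).$$

Thus (11) equals $T'I_k(x)+o(J)$ in $L^1(\mathsf Q)$.

*Step 3: testing one label.* Only four stars at $i\in\mathcal S$ have laws that depend on $z_i$. Their joint law is $\mathsf P_1^{\otimes2}\otimes\mathsf P_2^{\otimes2}$ or $\mathsf P_2^{\otimes2}\otimes\mathsf P_1^{\otimes2}$. Since $2T'(I_1(x)+I_2(x))\le J$, Step 2 shows that either law gives an event $F$ probability at least

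$$e^{-(1+o(1))J}\big(\mathsf Q^{\otimes4}(F)-o(1)\big).$$

Let $L_i$ be the log-likelihood ratio of the wrong label to the true label, computed from the observed paths of these stars. Exchanging the stars of communities 1 and 2 preserves $\mathsf Q^{\otimes4}$ and changes the sign of $L_i$. So $\mathsf Q^{\otimes4}(L_i\ge0)\ge1/2$, and

$$\mathbb P(L_i\ge0\mid z)\ge e^{-(1+o(1))J}. \tag{12}$$

Let $L_i'$ be the corresponding log-likelihood ratio from the Poisson pairs inside $\mathcal S$, with the other labels held at their true values. It has at most $2|\mathcal S|$ independent terms, each with mean and variance $O(T\Delta^2/\Lambda_1)=O(J/n)$. Thus $\mathbb E(|L_i'|\mid z)=o(J)$. Given $z$, the variables $L_i$ are independent of each other and of all the $L_j'$.

Even if all other labels are revealed, the Bayes error for $z_i$ is

$$\tfrac12\,\mathbb E\min\{1,e^{L_i+L_i'}\}\ge e^{-(1+o(1))J}.$$

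*Step 4: conclusion.* Permute the output of any estimator to agree best with the anchors. If $nr<m'/2$, this is the permutation that attains $r$. Otherwise $nr\ge m'/2\ge|\mathcal S|$. In both cases the permuted estimator makes at most $nr$ errors on $\mathcal S$. The Bayes risk is therefore at least

$$\frac{|\mathcal S|}n\,e^{-(1+o(1))J}=e^{-(1+o(1))J}.$$

Now suppose $J\le(1-\epsilon)\log n$. By Markov's inequality, with probability tending to one, at least half of the $n^{1-o(1)}$ nodes of $\mathcal S$ have $L_i'\ge-o(J)$. By (12) and independence, at least $n^{\epsilon-o(1)}$ of these also have $L_i\ge0$. Hence $\sum_ie^{L_i+L_i'}\to\infty$ in probability.

The posterior probability $\pi(z)$ of the true labeling is at most the reciprocal of this sum. Every estimator satisfies $\mathbb P(\hat z=z)\le\mathbb P(\pi(z)>s)+s$ for all $s>0$. The Bayes probability of exact recovery thus tends to zero. ∎

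## Appendix B. Proofs of Other Results

### B.1 Additional Propositions

**Proposition 9.** *Let $\nu'\le\nu$. For vectors $w_f$ and real $s\ge2$,*
$$\int\Big\|\sum_fc_fw_f\Big\|^sd\nu'\le(s-1)^{s-1}vh^{s-2}\sum_f\|w_f\|^s.$$
*For scalar weights and integer $s$, this bounds the magnitude of the $s$th cumulant of $\langle w,E'\rangle$. With probability at least $1-2e^{-t}$,*
$$|\langle w,E'\rangle|\le C\big(\sqrt{tv}\,\|w\|_F+th\max_f|w_f|\big).$$
*If $|\langle w,c\rangle|\le M$ for $\nu'$-almost every $c$, and $V\ge v\|w\|_F^2$, then*
$$\mathbb P(|\langle w,E'\rangle|\ge x)\le2\exp\Big\{-\frac x{2M}\log\Big(1+\frac{Mx}V\Big)\Big\}.$$

*Proof.* Jensen's inequality bounds the integrand by $|c|^{s-1}\sum_fc_f\|w_f\|^s$. Now use $|c|^{s-1}\le((s-1)h)^{s-1}e^{|c|/h}$ and Proposition 1. The cumulants are $\int\langle w,c\rangle^sd\nu'$. The two tail bounds are then the inequalities of Bernstein and Bennett. ∎

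**Proposition 10.** *Let $F$ be a 1-Lipschitz function, for the Euclidean norm, of independent gamma variables with variances at most $v$ and scales at most $h'$. Then $\|F-\mathbb EF\|_{L^q}\le C(\sqrt{qv}+qh')$ for $q\ge1$.*

*Proof.* We use the following result of Bobkov and Ledoux (1997), obtained by tensorizing their modified logarithmic Sobolev inequality. Suppose each factor of a product measure satisfies $\operatorname{Var}\varphi\le4\mathbb E\varphi'^2$. If $\|\nabla F\|_2\le A_2$ and $\|\nabla F\|_\infty\le A_\infty$, then

$$\mathbb P(|F-\mathbb EF|>x)\le2\exp\{-c_0\min(x^2/A_2^2,\ x/A_\infty)\}.$$

A unit-scale gamma density $\pi$ with shape at most 1 satisfies $\int_x^\infty\pi\le\pi(x)$. Integration by parts gives $\mathbb E(\varphi-\varphi(0))^2\le2\mathbb E|\varphi-\varphi(0)||\varphi'|$, and hence the required variance inequality.

Write a gamma variable of shape $s$ as its scale times a sum of $\lceil s\rceil$ such variables. In these coordinates we may take $A_2^2=v+h'^2$ and $A_\infty=h'$. Integrating the tail completes the proof. ∎

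The next inequality is of the type studied by Latała (1997). It uses moments only up to order $p$.

**Proposition 11.** *Let $p\ge2$ be real. Let $X$ be the centered sum of a vector-valued function $\varphi$ over a Poisson process with finite intensity $\nu'$. If*
$$\int\|\varphi\|^sd\nu'\le s^sVH^{s-2}\quad\text{for all }s\in[2,p],$$
*then $\|X\|_{L^p}\le C(\sqrt{pV}+pH)$.*

*Proof.* Put $M=\sqrt{pV}+pH$. The assumed bound is at most $p(sM/p)^s$. Split $\varphi$ according to whether $\|\varphi\|>2M$.

The number $\Pi$ of large points is Poisson with mean at most $p2^{-p}$. By Hölder's inequality and the Mecke formula, the sum of their norms has $p$th moment at most

$$pM^p\,\mathbb E(1+\Pi)^{p-1}\le pM^p\,\mathbb E2^{p\Pi}\le pM^pe^p .$$

Their centered sum thus has $L^p$ norm at most $CM$.

For the small part, $\int\|\varphi\|^sd\nu'\le p(2sM/p)^s$ holds for every $s\ge2$. Let $X_0$ be its centered sum, and let $Y$ be the centered sum of the norms. Choose an even integer $p'\in[p,p+2)$. Expand $\mathbb E\langle X_0,X_0\rangle^{p'/2}$ by the moment–cumulant formula, and bound each inner product by a product of norms. This gives $\mathbb E\|X_0\|^{p'}\le\mathbb EY^{p'}$.

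At $x=p/(4eM)$ we have $\log\mathbb Ee^{\pm xY}\le p\sum_{s\ge2}2^{-s}\le p$. Hence $\|Y\|_{L^{p'}}\le CM$. ∎

### B.2 Proof of Proposition 1

Let $S$ be the total size of a family and $S_f$ its number of events on $f$. Write $\mathbb E_g$ for expectation when the immigrant is on $g$. Each event falls in $[0,T]$ for a set of immigration times of length $T$, and $|c|\le S$. For nondecreasing $\varphi\ge0$, therefore,

$$\int c_f\,\varphi(|c|)\,d\nu\le T\sum_g\mu_g\,\mathbb E_g[S_f\,\varphi(S)]. \tag{13}$$

The vector $(\log\mathbb E_ge^{S/h})_g$ is the increasing limit of the iterates, started at zero, of the monotone map $u\mapsto\mathbf 1/h+\Gamma^\top(e^u-\mathbf 1)$.

Let $\bar u=(2/h)R^\top\mathbf 1$. Its entries are at most $1/(4\varrho)$, and $\Gamma^\top\bar u=\bar u-(2/h)\mathbf 1$. Since $e^x-1\le x(1+x)$ on $[0,1]$, the image of $\bar u$ is at most

$$\frac{\mathbf 1}h+\Big(1+\frac1{4\varrho}\Big)\Big(\bar u-\frac2h\mathbf 1\Big)\le\bar u-\frac{\mathbf 1}h+\frac{\mathbf 1}{16\varrho^2}\le\bar u .$$

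Thus $\mathbb E_ge^{S/h}\le\phi:=e^{1/(4\varrho)}$. Note that $\phi\le1.3$ and $(\phi-1)\varrho\le0.3$.

Let $S_f^{(k)}$ count the events on $f$ in generation $k$. The Mecke formula, applied to the children of the immigrant, gives

$$\mathbb E_g[S_f^{(k)}e^{S/h}]=\mathbb E_g[e^{S/h}]\sum_{g'}\Gamma_{g'g}\,\mathbb E_{g'}[S_f^{(k-1)}e^{S/h}].$$

By induction, the left side is at most $\phi^{k+1}(\Gamma^k)_{fg}$.

The vector $w=R\mathbf 1$ satisfies $w-\phi\Gamma w=\mathbf 1-(\phi-1)\Gamma w\ge0.7\cdot\mathbf 1$. Telescoping gives $\sum_k\phi^k\Gamma^k\mathbf 1\le w/0.7$. So the right side of (13), with $\varphi(x)=e^{x/h}$, is at most $(1.3/0.7)\,T\mu_{\max}\varrho\le\alpha$. ∎

### B.3 Proof of Lemma 3

The hypothesis implies $\eta<1/2$. The columns of $U$ and $\tilde U$ are the top $K$ eigenvectors of the dilations of $N$ and $P$. The corresponding eigenvalues of the first dilation are at least $\lambda/2$, and the remaining eigenvalues of the second are nonpositive. The Davis–Kahan theorem gives $\|\sin\Theta(U,\tilde U)\|\le2\eta$. Hence $\|U-\tilde UO\|\le3\eta$ for some orthogonal $O$, and $\sum_i\|x_i-\tilde x_i\|^2\le18K\eta^2$.

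It follows that at most $9Kn_{\max}\eta^2$ rows vanish. Over the other rows,

$$\sum_i\Big\|\frac{x_i}{\|x_i\|}-y_{z_i}\Big\|^2\le4\sum_i\frac{\|x_i-\tilde x_i\|^2}{\|\tilde x_i\|^2}\le36Kn_{\max}\eta^2.$$

Approximate optimality then gives $\sum_i\|\hat y_{\hat z_i}-y_{z_i}\|^2\le72(2+\varepsilon)Kn_{\max}\eta^2$ over these rows. For $0<x\le1/2$, therefore, at most $\zeta/(4x^2)$ nodes have a zero row or satisfy $\|\hat y_{\hat z_i}-y_{z_i}\|\ge x$.

Take $x=1/2$. Every community contains a node outside this exceptional set, so each $y_a$ has a center within distance $1/2$. These centers are distinct because the $y_a$ are $\sqrt2$ apart. Number them accordingly. Every nonexceptional node is then correct, so $r\le\zeta/n$. Taking $x$ just above $\frac12\sqrt{\zeta/n_{\min}}$ gives the bound on the centers. ∎

### B.4 Rows of Powers of the Noise Matrix

We use $\mathcal E$ and $\mathcal Z$ from Appendix A.2. Put

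$$\theta_t=\sqrt K\,\Xi_t+\big(\Xi_t\sqrt{tnvh}\big)^{1/2}.$$

**Lemma 12.** *Fix a node $i$ and $t\ge1$. With probability at least $1-2e^{-t}$, we have $\|\mathcal E\|\le C\Xi_t$ and*
$$\|(\mathcal E^k\mathcal Z)_u\|\le C^k\theta_t^{k-1}\Big(\sqrt{tv}+\frac{\theta_t}{\sqrt{n_{\min}}}\Big)\quad\text{for all }k\ge1,\ u\in\{i,n+i\}.$$

*Proof.* We prove moment bounds for all $\nu'\le\nu$ at once, and write $\mathcal E$ for the dilation of $E'$. Decompose $\mathcal E=\mathcal D+\mathcal F$, where $\mathcal D$ is the centered contribution of the clusters touching $i$. The two matrices are independent, and rows $i$ and $n+i$ of $\mathcal F$ vanish. Moreover, $\mathcal F$ is itself the dilated noise of a smaller intensity measure. This permits an induction.

*Step 1: one multiplication.* Let $W$ be a random matrix with $2n$ rows, independent of $\mathcal D$. For $p\ge2$, put $\omega=\max_j\|W_j\|_{L^p}$. We claim that

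$$\begin{aligned}\|(\mathcal DW)_u\|_{L^p}&\le C\sqrt{pv}\,\big\|\|W\|_F\big\|_{L^p}+C(\sqrt{nv}+ph)\,\omega,\\ \big\|\|\mathcal DW\|_F\big\|_{L^p}&\le C(\sqrt{pnvh}+ph)\,\omega.\end{aligned} \tag{14}$$

Condition on $W$. For the first bound, let $\bar w=\big((2n)^{-1}\sum_j\|W_j\|^p\big)^{1/p}$. Splitting the rows at norm $e\bar w$ shows that, for $2\le s\le p$,

$$\sum_j\|W_j\|^s\le(e\bar w)^{s-2}\big(\|W\|_F^2+2n\bar w^2e^{2-p}\big).$$

By Proposition 9, we may apply Proposition 11 with $V=v(\|W\|_F^2+2n\bar w^2e^{2-p})$ and $H=eh\bar w$. Since $pe^{2-p}\le2$ and $\|\bar w\|_{L^p}\le\omega$, the first bound follows.

For the second bound, let $\tilde c$ be the dilation of $c$ and let $d_j(c)$ be its $j$th column sum. Then $\|\tilde cW\|_F\le\sum_jd_j(c)\|W_j\|$ and $\sum_jd_j(c)=2|c|$. Jensen's inequality gives

$$\|\tilde cW\|_F^s\le s^s(4h)^{s-1}e^{|c|/(2h)}\sum_jd_j(c)\|W_j\|^s .$$

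Put $\pi_j=\int_{c\ni i}d_j(c)e^{|c|/(2h)}d\nu'$. Proposition 1 yields

$$\sum_j\pi_j\le4h\int_{c\ni i}e^{|c|/h}d\nu\le8nv.$$

If this sum is zero, then $\mathcal D=0$. Otherwise let $\bar w=(\sum_j\pi_j\|W_j\|^p/\sum_j\pi_j)^{1/p}$. Proposition 11 applies with $V=32nvh\bar w^2$ and $H=4h\bar w$. Again $\|\bar w\|_{L^p}\le\omega$, which proves (14).

*Step 2: induction on the power.* Fix $k\ge1$ and $p\ge2$, and set $q=pk$. Let $\Xi=C\Xi_q$ be the bound of Theorem 2(b), with $C\ge1$. Put $\vartheta=\sqrt K\,\Xi+(\Xi\sqrt{pnvh})^{1/2}$. Define

$$a_0=n_{\min}^{-1/2},\qquad a_l=\sup_{\nu'\le\nu}\ \max_{u\le2n}\|(\mathcal E^l\mathcal Z)_u\|_{L^{q/l}}\quad(1\le l\le k).$$

The coordinates of $G_{i\cdot}\bar Z$ are independent centered gamma variables with variance $v$ and scale at most $ha_0$. Theorem 2(a) and Proposition 10 give

$$a_1\le\sqrt{Kv}+C(\sqrt{qv}+qha_0)\le C(\sqrt{qv}+\Xi a_0).$$

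For $l\ge2$, telescope $\mathcal E^l-\mathcal F^l$, where $i$ is the node corresponding to $u$. Since row $u$ of $\mathcal F$ vanishes,

$$(\mathcal E^l\mathcal Z)_u=(\mathcal D\mathcal F^{l-1}\mathcal Z)_u+\sum_{j=1}^{l-1}(\mathcal E^{l-j}\mathcal D\mathcal F^{j-1}\mathcal Z)_u .$$

To the first term, apply the first bound of (14), using $\|\mathcal F^{l-1}\mathcal Z\|_F\le\sqrt{2K}\|\mathcal F\|^{l-1}$. To the $j$th summand, apply Hölder's inequality with $l/q=(l-j)/q+j/q$, and then the second bound of (14) at order $q/j$. We obtain

$$a_l\le C\sqrt{qvK}\,\Xi^{l-1}+C\Xi a_{l-1}+C\sum_{j=1}^{l-1}\Xi^{l-j}\big(\sqrt{(q/j)nvh}+\Xi\big)a_{j-1}.$$

For every $1\le l\le k$, it follows that

$$a_l\le C_2k\sqrt{pv}\,\vartheta^{l-1}+C_2\sum_{j=1}^l\frac kj\,\vartheta^{l-j+1}a_{j-1},$$

with an absolute constant $C_2\ge1$. The numbers $k^j/j!$ are nondecreasing for $0\le j\le k$. Induction therefore gives

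$$a_l\le\big(a_0+\sqrt{pv}/\vartheta\big)(3C_2\vartheta)^l\,\frac{k^l}{l!}.$$

Since $k^k/k!\le e^k$, we conclude that $\|(\mathcal E^k\mathcal Z)_u\|_{L^p}\le C^k\vartheta^{k-1}(\sqrt{pv}+\vartheta a_0)$.

*Step 3: tail bounds.* For $k\le\lceil\log n\rceil$, take $p=2+t/k$. Then $p\le3t$ and $q\le t+2\lceil\log n\rceil$, so $\vartheta\le C\theta_t$. By Markov's inequality, the row norm exceeds $e^k$ times its $L^p$ bound with probability at most $e^{-t-2k}$. These probabilities sum to less than $e^{-t}$ over all $k$ and both rows.

With probability at least $1-e^{-t}$, we also have $\|\mathcal E\|\le C\Xi_t$. On that event, for $k>\log n$, the row norm is at most $(C\theta_t)^k\le(eC\theta_t)^k/n$. This covers the remaining powers. ∎

### B.5 Linear Statistics in Symmetric Models

**Lemma 13.** *Assume (3). Then $J\asymp nT\Delta^2/\Lambda_1$, and the minimizer $x_*$ in (2) lies in $(\Lambda_2,\Lambda_1)$. For every model in $\mathcal M$ and every $\nu'\le\nu$, the following hold.*

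*(a) $\operatorname{Var}\langle w,E'\rangle\le T\sum_f\sigma_{k(f)}^2w_f^2$, where $\sigma_k^2=\mu_k(1-\gamma_k)^{-3}$.*

*(b) Suppose $w$ equals $-1$ on at most $2(1+\delta)m$ within-community pairs, equals $1$ on at most $2(1+\delta)m$ between-community pairs, and vanishes elsewhere. Then, for $\epsilon\in(0,1)$,*
$$\mathbb P\big(\langle w,E'\rangle\ge2(1-\epsilon)mT\Delta\big)\le e^{-(1-C\epsilon-C\delta)J}.$$

*Proof.* Put $\phi_k(x)=x/(\mu_k+\gamma_kx)$. Differentiation gives

$$I_k'=\log\phi_k-\gamma_k(\phi_k-1),\qquad I_k''(x)=\frac{\mu_k^2}{x(\mu_k+\gamma_kx)^2}. \tag{15}$$

Both $I_k$ and $I_k'$ vanish at $\Lambda_k$, and $I_k''\asymp1/\Lambda_1$ on $[\Lambda_2,\Lambda_1]$. This proves the first assertions. It also shows that $\theta_*=I_2'(x_*)=-I_1'(x_*)$ is positive and $O(\Delta/\Lambda_1)$.

On a diagonal block of $\Gamma$ of kind $k$, all column sums equal $\gamma_k$. An unlabeled family is therefore a Poisson$(\gamma_k)$ Galton–Watson tree. Call its size $\mathsf S_k$.

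Given the tree, the pairs carried by its vertices evolve by the doubly stochastic matrix $\Gamma^\top/\gamma_k$ (the case $\gamma_k=0$ is trivial). Summed over the pair of the root, each vertex lies on $f$ with total weight 1. The right side of (13) thus equals $T\mu_k\mathbb E[\mathsf S_k\varphi(\mathsf S_k)]$.

Let $\Psi\ge0$ be convex on $\mathbb R$ with $\Psi(0)=0$. Then $\Psi(w_fx)/x$ is nondecreasing in $x>0$. Jensen's inequality and (13) give

$$\int\Psi(\langle w,c\rangle)\,d\nu'\le\sum_f\int c_f\frac{\Psi(w_f|c|)}{|c|}\,d\nu\le T\sum_f\mu_{k(f)}\,\mathbb E\Psi(w_f\mathsf S_{k(f)}). \tag{16}$$

Taking $\Psi(y)=y^2$ and using $\mathbb E\mathsf S_k^2=(1-\gamma_k)^{-3}$ proves (a).

For (b), put $\psi_k(\theta)=\mu_k\mathbb E(e^{\theta\mathsf S_k}-1-\theta\mathsf S_k)\ge0$. By (16),

$$\log\mathbb Ee^{\theta\langle w,E'\rangle}\le T\sum_f\psi_{k(f)}(\theta w_f).$$

Restricting to trees of bounded height shows that $\mathbb Ee^{\theta\mathsf S_k}$ is the increasing limit of the iterates of $y\mapsto e^{\theta+\gamma_k(y-1)}$, started at zero. At $\theta=I_k'(x)$, formula (15) shows that $\phi_k(x)$ is a fixed point. Hence

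$$\mu_k(\mathbb Ee^{\theta\mathsf S_k}-1)\le\mu_k(\phi_k(x)-1)=\theta x-I_k(x).$$

Applying this at $x_*$ for $k=1,2$ yields

$$\psi_1(-\theta_*)+\psi_2(\theta_*)\le\theta_*\Delta-I_1(x_*)-I_2(x_*).$$

Chernoff's bound at $\theta_*$ now bounds the log-probability in (b) by $-J+2(\epsilon+\delta)mT\theta_*\Delta$. Since $mT\theta_*\Delta=O(J)$, the result follows. ∎
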